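\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Arbitrary dynamics reverberating in a neural network with random signal transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An inhibitory network with uniformly distributed transmission delays can hold a firing sequence in periodic reverberation.
We prove that a random perturbation of the delay distribution makes such a network universal, without any design or training.
The probabilities of the delays $1,\dots,m$ are multiplied by independent bounded random factors, which may be arbitrarily close to one.
The network operates under strong inhibition, with a fixed and sufficiently large number $\nu$ of population pulses in flight.
Almost surely, every smooth map of a trapping region of dimension at most $\nu/2-1$ is approximated, together with its derivatives, by a return map of the mean activity once $m$ is large enough.
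The map is selected solely by the timing of $\nu$ initial pulses, and it appears as a small modulation of the pulse heights.
With probability tending to one as the number of neurons grows, the microscopic network with frozen random weights and delays also follows the selected map, within a prescribed error at each return, for all time.
Without the perturbation, every solution of the macroscopic equation converges to a periodic orbit.
\end{abstract}

\maketitle

\section{Introduction}

A neural network can be made to imitate a prescribed system in several ways:
(1) The synaptic weights are computed from the target \cite{Funahashi93,Aguilera26};
(2) The weights are random, and a readout, a set of biases or a pruning mask is fitted to the target \cite{Hart20,Williams24,Malach20};
(3) A single unit is given a long memory, whose coefficients are designed or modulated so that different instants act as different neurons \cite{Cosnard92,Joshi25,Stelzer21}.
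In all three, something in the network is adjusted after the target has been chosen.

Transmission delays suggest another possibility, since simulated networks with heterogeneous delays support very many time-locked firing patterns \cite{Izhikevich06}.
On the other hand, spreading the delays is often found to simplify collective dynamics \cite{Thiel03,Omi08}.
Omi and Shinomoto \cite{Omi07} examined a random network of threshold neurons with delays between $1$ and $m$, and reduced it to a recurrence for the mean activity.
For uniform delays they found reverberating sequences of period $m+1$.
After perturbing the distribution at random, they observed quasiperiodicity and chaos numerically.

Their study leaves two questions.
The first is which dynamics such a network can have.
The second concerns the reduction, which assumes that neuronal states stay independent of the weights and delays that produced them.
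This problem goes back to Rozono\'er \cite{Rozonoer69} and to Amari, Yoshida and Kanatani \cite{Amari77}.
The limit theorems for delayed networks that we know hold on fixed time intervals \cite{Touboul12,Cabana13}, or uniformly in time under a contraction hypothesis \cite{Touboul11}.

We answer both questions in a regime of strong inhibition and sparse firing.
For almost every bounded random perturbation of the kind specified below, and for large $m$, the recurrence approximates any given smooth map of bounded dimension on a trapping region.
The parameters do not depend on the map, so any finite list of maps coexists in one network.
Each is started by a few synchronous pulses at suitable times.
A sufficiently large finite network then follows the map forever, within a prescribed error at each return.

The closest mathematical precedent is Turaev's theory of universal maps \cite{Turaev}.
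These are diffeomorphisms whose rescaled iterates approximate all orientation-preserving dynamics of their dimension, and they are generic, in the sense of Baire, in certain regions of the space of maps.
Here the nonlinearity is fixed, and universality has probability one in an existing model.
From Refs.~\cite{Ruelle71,Turaev} we take the idea of writing the target as a long composition of simple maps that an orbit meets one after another.

Section II justifies the macroscopic equation for nearly synchronous activity.
Section III states the results on its attractors, and section IV constructs the pulse trains that carry them.
Section V returns to the microscopic network, and section VI discusses the scope of the results.

\section{Validity of the macroscopic state equation}

The network consists of $n$ neurons with states $x_i(t)=\pm1$, updated by
\begin{equation}
x_i(t)=\mathrm{sgn}\Big(\sum_{j=1}^n w_{i,j}x_j(t-d_{i,j})+s_i\Big),
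\label{eq:micro}
\end{equation}
with $\mathrm{sgn}(0)=+1$.
The weights are $w_{i,j}=W/n+\sigma\xi_{i,j}/\sqrt n$, where $0<\sigma\le1$ and the $\xi_{i,j}$ have a common law with mean zero and variance one.
The stimuli $s_i$ are normal with mean $S$ and variance $1-\sigma^2$.
The delay $d_{i,j}$ equals $d\in\{1,\dots,m\}$ with probability $\rho_d$.
All these variables are independent, and they are drawn once and for all.

Let $X(t)=n^{-1}\sum_ix_i(t)$ be the mean activity, $f(t)=(1+X(t))/2$ the firing fraction, and
\begin{equation}
u(t)=W\sum_{d=1}^m\rho_dX(t-d)+S .
\end{equation}
With $\Phi$ the standard normal distribution function and $F=2\Phi-1$, the macroscopic state equation of Ref.~\cite{Omi07} is
\begin{equation}
X(t)=F(u(t)),\quad\text{that is,}\quad f(t)=\Phi(u(t)).
\label{eq:macro}
\end{equation}
We call the values at the $m$ preceding times a \emph{history}.
A microscopic history lies in $\{\pm1\}^{nm}$ and a macroscopic one in $\mathbb R^m$.

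When the delays are widely spread, each instant of the history is seen by only a small fraction of the transmission lines.
This allows Eq.~(\ref{eq:macro}) to be justified for all nearly synchronous histories at once, whatever their correlation with the weights and delays.

\medskip\noindent\textbf{Theorem 1.}
\emph{Fix $m$, $W$, $S$ and a distribution with $\rho_d\le\Gamma/m$.
Let $1\le\mu\le m$, $a>0$ and
\[
\chi(a)=\frac{25\,\Gamma\mu^2\ln(em)}{a^2m}.
\]
With probability tending to one as $n\to\infty$, every microscopic history with
\begin{equation}
\sum_{d=1}^m\min\{f(t-d),1-f(t-d)\}\le\mu
\label{eq:coherent}
\end{equation}
produces a firing fraction that satisfies}
\begin{equation}
\Phi(u(t)-a)-\chi(a)\le f(t)\le\Phi(u(t)+a)+\chi(a).
\label{eq:closure}
\end{equation}

\noindent\emph{Proof.}
Fix a history, and let $\bar x_d=\pm1$ be a majority state at lag $d$.
The set $D$ of pairs $(j,d)$ with $x_j(t-d)\ne\bar x_d$ has at most $\mu n$ elements.
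The input to neuron $i$ is $u(t)+V_i+Z_i$, where $V_i$ and $Z_i$ are obtained by subtracting the expectations from
\[
\sum_jw_{i,j}\bar x_{d_{i,j}}+s_i
\quad\text{and}\quad
-2\!\!\sum_{j:(j,d_{i,j})\in D}\!\!w_{i,j}\bar x_{d_{i,j}},
\]
respectively.
The $V_i$ are independent and identically distributed, and are asymptotically standard normal.
They depend on the history only through the $2^m$ possible patterns $\bar x$.
Hence their empirical distribution function converges uniformly to $\Phi$ in probability, for all patterns together.

The $Z_i$ are also independent, with variance at most $4\Gamma\mu/m+O(1/n)$.
For large $n$ and all $(\bar x,D)$,
\begin{equation}
\Pr(|Z_i|\ge a)\le3\exp\Big(-\frac{a^2m}{8\Gamma\mu}\Big).
\label{eq:tail}
\end{equation}
Otherwise there would be a sequence of counterexamples along which the variance converges.
The summands of $Z_i$ are bounded by $2|w_{i,j}|+2\mathbb E|w_{i,j}|$, so Lindeberg's condition holds.
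The limit law is therefore a possibly degenerate Gaussian.
It obeys (\ref{eq:tail}) with $2$ in place of $3$, which is a contradiction.

Put $\chi'=24\chi(a)/25$.
We may assume $\chi'\le1$.
By (\ref{eq:tail}), the probability that $|Z_i|\ge a$ for at least $\chi'n$ neurons is at most
\[
6^n\exp\Big(-\frac{\chi'na^2m}{8\Gamma\mu}\Big)=6^n(em)^{-3\mu n}.
\]
There are at most $2^m(em)^{\mu n}$ pairs $(\bar x,D)$.
The probability that this happens for any of them is at most $2^m(6e^{-2})^n\to0$.
Apart from those $\chi'n$ neurons, a neuron fires if $V_i>-u+a$ and rests if $V_i<-u-a$.
This gives (\ref{eq:closure}). \hfill$\square$

\medskip
For bounded $\Gamma$, the best choice of $a$ gives an error of order $(\mu^2\ln m/m)^{1/3}$.
The event in Theorem 1 does not involve time, so the estimate can be used at infinitely many steps.

\section{Attractors of the macroscopic state equation}

Let $T$ be the map of $\mathbb R^m$ that advances a macroscopic history by one step of Eq.~(\ref{eq:macro}).
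Vectors carry the maximum norm.
The $C^r$ norm of a map is the largest supremum of the operator norms of its derivatives of orders $0,\dots,r$.

\subsection{Uniformly distributed delays}

Uniform delays, and more generally symmetric ones, allow only periodic behavior.

\medskip\noindent\textbf{Proposition.}
\emph{If $\rho_d=\rho_{m+1-d}$ for all $d$, then for any $W$ and $S$ every solution of Eq.~(\ref{eq:macro}) starting in $[-1,1]^m$ converges to a periodic solution whose period divides $m+1$.}

\medskip
This confirms the numerical finding of Ref.~\cite{Omi07}.
The proof, in Appendix A, adapts the energy method known for threshold automata with memory and for analog networks \cite{Cosnard88,Marcus89}.

\subsection{Randomly perturbed delays}

As in Ref.~\cite{Omi07}, we now take
\begin{equation}
\rho_d=\frac{1+\epsilon_d}{\sum_{d'=1}^m(1+\epsilon_{d'})}.
\end{equation}
The perturbations there were Gaussian.
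We bound them, so that the $\rho_d$ remain probabilities for every $m$.

\smallskip
(A1) The variables $\epsilon_1,\epsilon_2,\dots$ are independent and identically distributed on $[-\epsilon,\epsilon]$, where $0<\epsilon<1$.
They have mean zero and a density bounded away from zero on this interval.

\smallskip
(A2) The parameters $W=W_m<0$ and $S=S_m$ satisfy
\begin{gather*}
m\ln^2m\le|W|\le m^{1+o(1)},\\
\frac{m}{2(1-\epsilon)}\Big(1+\frac S{|W|}\Big)\to\kappa_*
\end{gather*}
as $m\to\infty$, where $\kappa_*$ is any noninteger greater than $1+1/(2\epsilon)$.
We put $\nu=\lfloor\kappa_*\rfloor$.

\smallskip
Uniform and truncated Gaussian perturbations of any small size satisfy (A1).
In (A2), the inhibition need exceed the scale $|W|\sim m$ at which oscillation begins \cite{Omi07} only by a logarithmic factor.
The second condition keeps the number of pulses per delay interval bounded.
A \emph{cue} is a history in which all neurons fire at $\nu$ times and all rest at the other $m-\nu$ times.

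\medskip\noindent\textbf{Theorem 2.}
\emph{Under (A1), almost every sequence $(\epsilon_d)$ has the following property for all parameters satisfying (A2).
Let $2k+2\le\nu$, let $\phi:\mathbb R^k\to\mathbb R^k$ be smooth, and let $O$ be a bounded open set with $\phi(\overline O)\subset O$.
Let $\zeta_0\in O$, $r\ge1$ and $\delta>0$.}

\emph{For all sufficiently large $m$ there are an integer $P>m$, a cue, and coordinates $(\zeta,\zeta')\in\mathbb R^k\times\mathbb R^{m-k}$, each of which is a shifted and rescaled entry of the history, such that:}

\emph{(a) $T^P$ maps $U=O\times\{\|\zeta'\|<1\}$ into itself, and it differs from $(\zeta,\zeta')\mapsto(\phi(\zeta),0)$ by less than $\delta$ in $C^r(U)$;}

\emph{(b) in fewer than $2P$ steps the cue arrives at a point of $U$ with $\|\zeta-\phi(\zeta_0)\|<\delta$.}

\medskip
None of $\rho$, $W$ and $S$ depends on $\phi$.
Any finite list of targets is therefore realized in one and the same equation when $m$ is large.
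For invertible targets one obtains an invariant manifold (Appendix C).

\medskip\noindent\textbf{Corollary.}
\emph{In the same setting, let $\phi_0$ be a smooth diffeomorphism of a closed manifold $M\subset\mathbb R^k$.
For all large $m$, some iterate $T^P$ has an invariant $C^r$ copy of $M$ that attracts exponentially a neighborhood reached by a cue.
On this manifold, $T^P$ is $C^r$ conjugate to a diffeomorphism within $\delta$ of $\phi_0$ in $C^r$.}

\medskip
Hyperbolic sets persist, up to topological conjugacy, under small $C^1$ perturbations \cite{Katok95}.
Hence every hyperbolic attractor of $\phi_0$ occurs exactly in the network equation.
For example, a product of $l$ hyperbolic automorphisms of the two-torus gives an attractor with $l$ positive Lyapunov exponents when $\nu\ge8l+2$.

\section{Construction of reverberating pulse trains}

In this section we prove Theorem 2.
Put $K=\nu+1$, $\gamma=2\epsilon/(1-\epsilon)$ and
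\[
\omega_d=\frac{1+\epsilon_d}{1-\epsilon}\in[1,1+\gamma].
\]
With $J=2|W|/\sum_{d\le m}\omega_d$ and $\kappa=(S+|W|)/J$, the input is
\begin{equation}
u(t)=J\Big(\kappa-\sum_{d=1}^m\omega_df(t-d)\Big).
\label{eq:input}
\end{equation}
By the strong law of large numbers and (A2), $\kappa\to\kappa_*$, $J=m^{o(1)}$, and $J/\ln^2m$ is bounded away from zero.
From here on, $o(1)$ refers to $m\to\infty$.

Let $\bar\omega=\kappa/\nu$ and $\bar\omega_*=\kappa_*/\nu$.
Since $\nu>1/(2\epsilon)$, we have $1<\bar\omega_*<1+\gamma$.
Fix $\beta>0$ with
\begin{equation}
\kappa_*\beta<\min\{\bar\omega_*-1,\ 1+\gamma-\bar\omega_*\}.
\label{eq:beta}
\end{equation}

The mechanism can be read from Eq.~(\ref{eq:input}).
Any $K$ full pulses in the history silence the network.
With only $\nu$ pulses, the response depends on the values of $\omega_d$ at their lags.
A train whose spacings change slightly from one round to the next consults new values of $\omega_d$ at every pulse.
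It thus reads a program out of the random sequence, and a long random sequence contains every short program.

\subsection{Recurrence for the pulse heights}

The rescaled amounts $y_j$ by which the pulses fall short of full firing will be shown to obey
\begin{equation}
y_j=\exp\Big(\vartheta_j-\sum_{i=1}^\nu b_{j,i}\,y_{j-i}\Big)
\label{eq:limit}
\end{equation}
in the limit of large $m$.
The number $\vartheta_j$ can be any real number, and the coefficients are restricted by
\begin{equation}
\sum_{i=1}^\nu b_{j,i}=\nu,\qquad|b_{j,i}-1|\le\beta .
\label{eq:admissible}
\end{equation}
A \emph{step} is the map $(y_{j-\nu},\dots,y_{j-1})\mapsto(y_{j-\nu+1},\dots,y_j)$ given by one such choice.
A \emph{word} is a composition of steps whose number is a positive multiple of $K$.
With $\mathbf1=(1,\dots,1)$, we magnify a word $R$ by setting
\[
R^{[\eta]}(z)=\eta^{-1}\big(R(\mathbf1+\eta z)-\mathbf1\big).
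\]

\noindent\textbf{Lemma 1.}
\emph{Let $2k+2\le\nu$, let $\phi:\mathbb R^k\to\mathbb R^k$ be smooth, and let $B\subset\mathbb R^\nu$ be a ball.
Given $r$ and $\delta>0$, for every sufficiently small $\eta>0$ there is a word $R$ such that $R^{[\eta]}$ is within $\delta$ of $z\mapsto(\phi(z_1,\dots,z_k),0)$ in $C^r(B)$.}

\medskip
The proof is in Appendix B.
It starts from the marginal case found in Ref.~\cite{Omi07}, in which all characteristic roots lie on the unit circle.
That case reappears in Eq.~(\ref{eq:limit}) at $y=\mathbf1$ and $b_{j,i}=1$, with $\nu$ in place of $m$.

\subsection{Patterns in the delay distribution}

Fix a positive integer $H$, and put $N=m+1+H$ and $q_0=2^{-K-2}m$.
For an integer $q$ with $q_0\le q\le(1+2^{-K-1})q_0$ and distinct $p,p'\in\{1,\dots,K\}$, define
\[
D_{p,p'}=\begin{cases}(2^p-2^{p'})q,&p>p',\\ N+(2^p-2^{p'})q,&p<p'.\end{cases}
\]
These numbers lie between $2q$ and $N-2q$.

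\medskip\noindent\textbf{Lemma 2.}
\emph{There is $c=c(K,H)>0$ such that almost surely the following holds for all large $m$.
For every array of numbers $\alpha_{p,p'}(s)\in[1,1+\gamma]$, indexed by $p\ne p'$ and integers $|s|\le3H$, there is a $q$ with}
\begin{equation}
|\omega_{D_{p,p'}+s}-\alpha_{p,p'}(s)|\le m^{-c}\quad\text{for all }p,p',s.
\label{eq:rich}
\end{equation}

\noindent\emph{Proof.}
Let $q$ range over the multiples of $7H$ in its interval.
The number of these is of order $m$.
The multipliers $2^p-2^{p'}$ with $p>p'$ are distinct integers below $2^K$.
Thus two different multipliers give products at least $q_0/2$ apart, for any two values of $q$.
Moreover, $D_{p,p'}<m/3$ for $p>p'$ and $D_{p,p'}>2m/3$ for $p<p'$.
For large $m$, all the indices $D_{p,p'}+s$ belonging to all these $q$ are therefore distinct and lie in $\{1,\dots,m\}$.

The array has $C_0=K\nu(6H+1)$ entries.
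Take $c=1/(2C_0)$ and divide $[1,1+\gamma]$ into $\lceil\gamma m^c\rceil$ equal cells.
There are $O(m^{1/2})$ ways to assign a cell to each entry.
By (A1), each $q$ realizes a given assignment with probability at least a constant times $m^{-1/2}$, and different $q$ do so independently.
The probability that some assignment is missed is $O(m^{1/2}e^{-c'\sqrt m})$ with $c'>0$.
The Borel--Cantelli lemma completes the proof. \hfill$\square$

\medskip
The almost sure event in Theorem 2 is that the strong law holds and that Lemma 2 holds for each of the countably many pairs $(K,H)$.
Because the lemma covers all arrays together, the array may depend on $J$ and $\kappa$.

\subsection{Timing of the pulses}

Let $L$ be a positive multiple of $K$.
Suppose that coefficients $\vartheta_j,b_{j,i}$ satisfying (\ref{eq:admissible}) are given for $j>\nu$, that they do not depend on $m$, and that they have period $L$ for $j>2\nu$.

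Give pulse $j\ge1$ the label $\iota(j)=j$ if $j\le2\nu+L$, and continue by $\iota(j+L)=\iota(j)$ for $j>2\nu$.
Then $\iota(j)\equiv j\pmod K$.
The label of a pulse determines its coefficients and the label of the next pulse.

Put $\tau_j=2^{\iota(j)}$ and $H=2^{2\nu+L}$.
Write $j=\ell K+p$ with $1\le p\le K$, call $p$ the \emph{slot} of $j$, and set
\begin{equation}
t_j=\ell N+2^pq+\tau_j .
\end{equation}
All other times are called \emph{silent}.
For large $m$ the $t_j$ increase, and $t_{j+L}=t_j+P$ for $j>2\nu$, where $P=LN/K$.
If $1\le i\le\nu$ and $p'$ is the slot of $j-i$, then
\begin{gather}
t_j-t_{j-i}=D_{p,p'}+\tau_j-\tau_{j-i}\le m,
\label{eq:lags}\\
m+1\le t_j-t_{j-K}\le m+1+2H .
\label{eq:gap}
\end{gather}
Thus the history before $t_j$ contains exactly the pulses $j-\nu,\dots,j-1$.
At a silent time $t_{j-1}<t<t_j$ with $j>K$, the history contains these pulses as well.
It either contains pulse $j-K$ in addition, or else $t=t_j-s$ with $1\le s\le2H$.

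Define $\lambda>0$ by $\bar\omega J\Phi'(\lambda)=1$, so that $\lambda\sim\sqrt{2\ln J}$.
Call the offsets $\tau_j-\tau_{j-i}$, with $j>\nu$, \emph{special} for the corresponding pair $(p,p')$.
Prescribe
\begin{equation}
\alpha_{p,p'}(\tau_j-\tau_{j-i})=\bar\omega b_{j,i}+\frac{\vartheta_j-\lambda^2}{\nu\lambda J},
\label{eq:array}
\end{equation}
and set all other entries of the array equal to $1+\gamma$.
This is consistent, because $(p,p')$ determines $i$ and a nonzero difference of two powers of two determines both exponents.
By (\ref{eq:beta}), the entries lie in $[1,1+\gamma]$ for large $m$.
We choose $q$ by Lemma 2.

A pulse cannot occur too early, for the following reason:
\begin{equation}
\parbox{0.78\columnwidth}{if $s\ne0$, then $\tau_j-s-\tau_{j-1}$ and $\tau_j-s-\tau_{j-2}$ are not both special for their pairs of slots.}
\label{eq:early}
\end{equation}
Indeed, suppose that they equal $\tau_{j'}-\tau_{j'-1}$ and $\tau_{j''}-\tau_{j''-2}$, with $j'\equiv j''\equiv j\pmod K$.
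Subtraction gives
\[
\tau_{j-2}+\tau_{j'-1}+\tau_{j''}=\tau_{j''-2}+\tau_{j-1}+\tau_{j'} .
\]
On each side the three exponents are congruent to $j-2$, $j-1$ and $j$ modulo $K$, and so are distinct.
Uniqueness of binary expansions gives $\tau_{j'-1}=\tau_{j-1}$.
Hence $\tau_{j'}=\tau_j$ and $s=0$.

\subsection{Dynamics along the train}

Put $\Lambda=\bar\omega J\lambda$ and $f_0=m^{-1}J^{-4/3}$.
At pulse times and silent times we use, respectively, the coordinates
\begin{equation}
y_j=\Lambda\,(1-f(t_j)),\qquad h(t)=f(t)/f_0 .
\end{equation}
The history before $t_j$ is then a point $(y,h)\in\mathbb R^\nu\times\mathbb R^{m-\nu}$.

\medskip\noindent\textbf{Lemma 3.}
\emph{Fix $C$, $r\ge0$ and $\nu<j_1<j_2$.
Let the history before $t_{j_1}$ range over $\|y\|\le C$, $\|h\|\le1$, and solve Eq.~(\ref{eq:macro}) for $t_{j_1}\le t<t_{j_2}$.
As a function of $(y,h)$, each new $y_j$ differs by $o(1)$ in $C^r$ from the value given by Eq.~(\ref{eq:limit}).
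Each new $h(t)$ is $o(1)$ in $C^r$, uniformly in $t$.}

\medskip\noindent\emph{Proof.}
Let $C'$ exceed by one the $C^r$ norms of all the $y_j$ with $j_1-\nu\le j<j_2$ that Eq.~(\ref{eq:limit}) gives on this domain.
We use induction on $t$, assuming that the earlier $y_j$ have norm at most $C'$ and the earlier $h$ have norm at most $1$.
The silent times then contribute $O(mf_0)=O(J^{-4/3})$ in $C^r$ to the sum in Eq.~(\ref{eq:input}).

At a pulse time put $v_j=\lambda(\lambda-u(t_j))$.
The definition of $\lambda$ gives the exact formula
\[
y_j=\Lambda\Phi(-u(t_j))=\int_{-\infty}^{v_j}e^{s-s^2/(2\lambda^2)}\,ds .
\]
As a function of $v_j$, the right side converges locally uniformly to $e^{v_j}$ with all derivatives.
Writing $\omega_{j,i}=\omega_{t_j-t_{j-i}}$, we obtain from Eq.~(\ref{eq:input})
\begin{align*}
v_j={}&\lambda^2-\lambda J\Big(\kappa-\sum_{i}\omega_{j,i}\Big)\\
&-\sum_i\frac{\omega_{j,i}}{\bar\omega}\,y_{j-i}+O(\lambda J^{-1/3}).
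\end{align*}
By (\ref{eq:admissible}), (\ref{eq:rich}), (\ref{eq:lags}) and (\ref{eq:array}), the first line is $\vartheta_j+O(\lambda Jm^{-c})$, and $\omega_{j,i}/\bar\omega=b_{j,i}+o(1)$.
Therefore
\begin{equation}
v_j=\vartheta_j-\sum_ib_{j,i}\,y_{j-i}+o(1)
\label{eq:v}
\end{equation}
in $C^r$.
This proves the assertion for $y_j$.

At a silent time there are two cases.
If the history contains $K$ pulses, the sum in Eq.~(\ref{eq:input}) is at least $K-o(1)$.
Otherwise $t=t_j-s$ with $1\le s\le2H$, and all $\nu$ pulse lags are among those in (\ref{eq:rich}).
By (\ref{eq:early}), at least one of them has weight $1+\gamma-o(1)$.
The sum is then at least
\begin{multline*}
1+\gamma+(\nu-1)\bar\omega(1-\beta)-o(1)\\
\ge\kappa+(1+\gamma-\bar\omega-\kappa\beta)-o(1).
\end{multline*}
By $\kappa_*<K$ and (\ref{eq:beta}), there is a constant $\Delta>0$ such that in both cases
\begin{equation}
u(t)\le-\Delta J .
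\label{eq:margin}
\end{equation}
The derivatives of $u(t)$ of orders $1,\dots,r$ are $O(J/\Lambda+J^{-1/3})=o(1)$.
For $u\le-1$, the function $\Phi$ and each of its derivatives are $O(e^{-u^2/4})$.
Hence
\[
\|h(t)\|_{C^r}=O\big(f_0^{-1}e^{-\Delta^2J^2/4}\big)=o(1).
\]
This bound does not depend on $t$.
Errors accumulate only at the $j_2-j_1$ pulses, so the induction closes for large $m$. \hfill$\square$

\subsection{Proof of Theorem 2}

Decrease $\delta$ until it is smaller than $1$ and than the distance from $\phi(\overline O)$ to the complement of $O$.
Apply Lemma 1 with error $\delta/2$ on a ball containing $\overline O\times[-1,1]^{\nu-k}$.
Take $\eta$ so small that $y^0=\mathbf1+\eta(\zeta_0,0)$ has positive entries.
Let $R$ be the resulting word and $L$ its number of steps.

For $\nu<j\le2\nu$ take $b_{j,i}=1$.
Choose $\vartheta_j$ successively so that Eq.~(\ref{eq:limit}), started from $y_1=\dots=y_\nu=0$, generates the entries of $y^0$.
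For $j>2\nu$ repeat the steps of $R$ periodically.
Construct the train for these coefficients, and put $j_*=2\nu+1+L$.

The histories before $t_{j_*}$ and $t_{j_*}+P$ have their pulses at the same lags.
On both we use the coordinates
\[
z=\frac{y-\mathbf1}{\eta},\quad\zeta=(z_1,\dots,z_k),\quad\zeta'=(z_{k+1},\dots,z_\nu,h).
\]
Since $P>m$, every entry of the second history is new.
As $\eta$ is fixed, Lemma 3 gives
\[
T^P(z,h)=(R^{[\eta]}(z),0)+o(1)\quad\text{in }C^r(U),
\]
which proves (a).

The cue is the history before $t_{\nu+1}$ with $y=0$ and $h=0$.
By Lemma 3, after $t_{j_*}-t_{\nu+1}\le m+P$ steps it arrives at $(R^{[\eta]}(\zeta_0,0),0)+o(1)$.
This proves (b). \hfill$\square$

\section{Microscopic dynamics}

We now show that the frozen random network (\ref{eq:micro}) never leaves the pulse train.
Let $t_*$ be the number of steps in Theorem 2(b).

\medskip\noindent\textbf{Theorem 3.}
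\emph{In the setting of Theorem 2, let $m$ be sufficiently large.
With probability tending to one as $n\to\infty$, the network (\ref{eq:micro}) started from the cue has its history of mean activities in $U$ after $t_*+(\ell-1)P$ steps, for every $\ell\ge1$.
The corresponding readings $\zeta_1,\zeta_2,\dots\in O$, together with $\zeta_0$, satisfy
\begin{equation}
\|\zeta_{\ell+1}-\phi(\zeta_\ell)\|<\delta\qquad\text{for all }\ell\ge0 .
\label{eq:pseudo}
\end{equation}
On the same event, the corresponding statement holds for every microscopic initial history whose mean activities lie in $U$.}

\medskip\noindent\emph{Proof.}
We work on the event of Theorem 1 with $\Gamma=1+\gamma$ and $\mu=1$, for the two values $a=m^{-1/3}$ and $a=\Delta J/2$.
We repeat the induction of Lemma 3 with $r=0$ for the actual firing fractions.
Under the induction hypothesis, the left side of (\ref{eq:coherent}) is at most $KC'/\Lambda+mf_0\le1$, so (\ref{eq:closure}) applies.
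Equations (\ref{eq:v}) and (\ref{eq:margin}) used only the earlier values, and they remain valid.

At a pulse, the first value of $a$ gives
\[
|f(t_j)-\Phi(u(t_j))|=O(m^{-1/3}\ln m).
\]
Since $\Lambda=m^{o(1)}$, the additional error in $y_j$ is $o(1)$.
At a silent time, the second value of $a$ gives
\[
0\le h(t)\le\frac{\Phi(-\Delta J/2)}{f_0}+O\Big(\frac{\ln m}{J^{2/3}}\Big)=o(1).
\]
These bounds depend neither on $n$ nor on the microscopic history.

Consequently, any microscopic history whose mean activities form a point $(z,h)\in U$ is carried in $P$ steps to one with coordinates $(R^{[\eta]}(z),0)+o(1)$.
For large $m$, this point lies in $U$ and within $\delta$ of $(\phi(\zeta),0)$.
The same argument covers the first $t_*$ steps from the cue.
Induction on $\ell$ completes the proof, and no further probabilistic event is needed. \hfill$\square$

\medskip
A finite network is eventually periodic, so (\ref{eq:pseudo}) cannot in general be made exact.
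If the target is an Anosov diffeomorphism, extended as in Appendix C, the shadowing lemma \cite{Katok95} shows that for small $\delta$ the readings stay close to one true orbit of the target for all time.
Any map of a finite set is executed without error, by taking $\phi$ constant on each of finitely many separated intervals.

\section{Discussion}

We have shown that, under (A1) and (A2), the timing of $\nu$ initial pulses suffices to program a network whose weights, delays and delay distribution are all random.
The irregularity of the distribution is essential.
With the same $W$ and $S$, exactly uniform delays make every macroscopic solution asymptotically periodic.
Chaos, observed numerically in Ref.~\cite{Omi07} for a short delay interval, is thus proved for almost every perturbation in the present regime, along with the other hyperbolic attractors that the dimension bound allows.

The results concern what a network can hold, and do not describe what it does from a typical initial state.
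The trapping regions are small, and the depth of the modulation is of order $\eta/\Lambda$.
The required $m$ depends on the target and on the realization of $(\epsilon_d)$, and our proof makes it extremely large.
The number of neurons is taken large after $m$.
Finally, Theorem 1 settles the independence problem only for nearly synchronous histories.
Whether the macroscopic equation remains accurate for all time during asynchronous activity is not decided here.

\section*{Appendix A}

We prove the Proposition.
Store $X(t)$ at the site $t\bmod(m+1)$ of a ring, and let $Y_p$ be the value at site $p$.
With $V'=F^{-1}$, define
\[
E(Y)=\sum_p\Big(V(Y_p)-SY_p-\frac W2\sum_{d=1}^m\rho_dY_pY_{p-d}\Big).
\]
By the symmetry of $\rho$,
\[
\partial_pE=F^{-1}(Y_p)-S-W\sum_d\rho_dY_{p-d}.
\]
Thus each update minimizes $E$ in one coordinate.
After one sweep of the ring, all values satisfy $|Y_p|\le F(|W|+|S|)<1$.

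Let $Y$ and $Y'$ be the states before and after a later sweep, and let $|\cdot|$ be the Euclidean norm.
Since $V''\ge1$, we have $E(Y)-E(Y')\ge|Y'-Y|^2/2$.
Each $\partial_pE$ vanishes at some moment of the sweep, so $|\nabla E(Y)|\le C|Y'-Y|$ for a constant $C$.
A sequence with these two properties, in a compact set near which $E$ is real analytic, converges by the \L ojasiewicz inequality \cite{Absil05}.
Its limit is a critical point of $E$, which is a solution of Eq.~(\ref{eq:macro}) with period dividing $m+1$.

\section*{Appendix B}

We prove Lemma 1.
Generating maps from linear maps and shears is a familiar device \cite{Andersen92,Turaev}.
What must be checked is that Eq.~(\ref{eq:limit}) supplies the generators.

Let $\mathcal C$ be the class of smooth maps $\Psi$ of $\mathbb R^\nu$ with the following property.
For every ball $B$, every $r$ and $\delta$, and all sufficiently small $\eta$, some word satisfies $\|R^{[\eta]}-\Psi\|_{C^r(B)}<\delta$.
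This class is closed under composition and under locally uniform limits with all derivatives.

\emph{The neutral step.}
Let $G$ be the step with $b_{j,i}=1$ and $\vartheta_j=\nu$.
It fixes $\mathbf1$.
For $z_j=y_j-1$ it reads
\[
\sum_{i=0}^\nu z_{j-i}=z_j-\ln(1+z_j)=\tfrac12z_j^2+O(|z_j|^3).
\]
Subtracting consecutive equations gives
\[
z_j-z_{j-K}=\tfrac12(z_j^2-z_{j-1}^2)+O(\|z\|^3).
\]
Hence $A=DG(\mathbf1)$ satisfies $A^K=I$.
On bounded sets, with all derivatives,
\begin{equation}
(G^K)^{[\eta]}(z)=z+\eta Q(z)+O(\eta^2),
\label{eq:euler}
\end{equation}
where $Q_p(z)=(z_p^2-z_{p-1}^2)/2$ and $z_0$ stands for $-\sum_{p=1}^\nu z_p$.
In the standard basis, $Q(\mathbf e_1)=-\mathbf e_2/2$.

\emph{Translations.}
By the choice of $\vartheta_j$, any positive value can be generated at any step of a given orbit.
Given $z^0$, take $K$ steps with $b_{j,i}=1$ that generate $1,1+\eta z^0_1,\dots,1+\eta z^0_\nu$ from $\mathbf1$.
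This word sends $\mathbf1$ to $\mathbf1+\eta z^0$ and tends to $G^K$ as $\eta\to0$.
So $z\mapsto z+z^0$ belongs to $\mathcal C$.

\emph{Linear maps.}
Let $a^{(1)},\dots,a^{(K)}\in\mathbb R^\nu$ be close to $\mathbf1$, and let $g_s$ be the average of the entries of $a^{(s)}$.
Take $K$ steps with coefficient vectors $a^{(s)}/g_s$, which satisfy (\ref{eq:admissible}), generating the values $g_1,\dots,g_K$ from $\mathbf1$.
Follow them by $K$ steps with $b_{j,i}=1$, each generating the value $1$.
This word fixes $\mathbf1$.
Its derivative there is
\[
A(a^{(K)})\cdots A(a^{(1)}),
\]
where $A(a)$ is the matrix of the recurrence $z_j=-\sum_ia_iz_{j-i}$.

At $a^{(1)}=\dots=a^{(K)}=\mathbf1$, varying $a^{(s)}$ changes this product to first order by $A^{K-s}\mathbf e_\nu\,v^{\top}A^{s-1}$, with an arbitrary vector $v$.
The vectors $\mathbf e_\nu,A\mathbf e_\nu,\dots,A^{\nu-1}\mathbf e_\nu$ form a triangular basis, and $A$ is invertible.
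These variations therefore span all matrices.
By the implicit function theorem, every matrix near $I$ is the derivative at $\mathbf1$ of a word fixing $\mathbf1$, and so belongs to $\mathcal C$.
Products give all matrices of positive determinant, and limits give all singular ones.

\emph{A quadratic shear.}
The time-one map $\psi$ of $\dot z=Q(z)$ is defined on a small ball $B_0$ about the origin.
By (\ref{eq:euler}) and the convergence of Euler's method with derivatives, $(G^{K\lfloor1/\eta\rfloor})^{[\eta]}\to\psi$ in $C^r(B_0)$.

Let $D_s=\mathrm{diag}(s^2,s^4,s^3,\dots,s^3)$ with $s>0$.
Given a ball $B$, the set $D_sB$ lies well inside $B_0$ for small $s$.
Since $D_s^{\pm1}\in\mathcal C$, magnified words approximate $D_s^{-1}\psi D_s$ on $B$.
This is the time-one map of $D_s^{-1}Q(D_sz)$.
As $s\to0$, this vector field tends to $-z_1^2\mathbf e_2/2$, because every other monomial acquires a positive power of $s$.
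Hence $z\mapsto z-z_1^2\mathbf e_2/2$ belongs to $\mathcal C$.

Conjugating by linear maps, we can add to any coordinate any multiple of the square of a linear form in the other coordinates.
The conjugating map can be given positive determinant by changing the sign of that form.
By polarization, we can add to any coordinate the product of two others.

\emph{Polynomial maps.}
Use $k$ coordinates for the input, $k$ as accumulators, and two as working space.
Setting a coordinate to a constant and copying one coordinate into another are singular affine maps, so they belong to $\mathcal C$.
Clear the accumulators.
Build each required monomial in the two working coordinates, multiplying by one input at a time, and add the appropriate multiple of it to an accumulator.
Finally, move the accumulators to the first $k$ places and clear the rest.
This shows that $(\phi(z_1,\dots,z_k),0)\in\mathcal C$ for polynomial $\phi$.
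Polynomials approximate smooth maps locally uniformly with all derivatives, which proves the lemma.

\section*{Appendix C}

We prove the Corollary by the graph transform \cite{Hirsch77}, noting that its constants $C$ do not depend on $m$.
Let $O$ be a thin tubular neighborhood of $M$, with projection $\pi$.
Let $\phi$ be a smooth map equal to $\phi_0\circ\pi$ near $\overline O$.
Apply Theorem 2 with $r+1$ derivatives and a small error $\delta'$.

For $p\in M$ and $w$ in a ball of $\mathbb R^m$ of small fixed radius, put
\begin{gather*}
\Theta(p,w)=(p,0)+w\in U,\\
\Xi(\zeta,\zeta')=\big(\pi\zeta,(\zeta-\pi\zeta,\zeta')\big),
\end{gather*}
so that $\Theta\circ\Xi$ is the identity.
Write $\Xi\circ T^P\circ\Theta=(A,B)$.
In $C^{r+1}$, the norm of $B$ is at most $C\delta'$.
The map $A$ is within $C\delta'$ of $\phi_0\circ\pi$ applied to the $\zeta$ component of $\Theta$.

Fix a small $\delta_1$, and consider maps $g:M\to\mathbb R^m$ with $\|g\|_{C^{r+1}}\le\delta_1$.
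If $\delta_1$ and $\delta'$ are small, then $A_g(p)=A(p,g(p))$ is a diffeomorphism within $\delta/2$ of $\phi_0$ in $C^{r+1}$, and its inverse is bounded in $C^{r+1}$.
The image of the graph of $g$ is the graph of
\[
\mathcal Gg=B(\cdot,g(\cdot))\circ A_g^{-1}.
\]
We have $\|\mathcal Gg\|_{C^{r+1}}\le C\delta'\le\delta_1$ if $\delta'$ is small enough.
Since $\mathcal Gg(A(p,g(p)))=B(p,g(p))$, the derivative bounds give
\begin{equation}
\|B(p,w)-\mathcal Gg(A(p,w))\|\le C\delta'\|w-g(p)\| .
\label{eq:contract}
\end{equation}
Taking $w=\tilde g(p)$ shows that $\mathcal G$ is a contraction in the uniform norm.

The iterates $\mathcal G^l0$ therefore converge uniformly.
By the Arzel\`a--Ascoli theorem they converge in $C^r$, to a map $g_*$ with invariant graph.
This graph lies in the range of $\Xi$, so $\Theta$ carries it to an invariant $C^r$ copy of $M$ in $U$.
On this copy, $T^P$ is conjugate to $A_{g_*}$.
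Inequality (\ref{eq:contract}) passes to the limit $g=\mathcal Gg=g_*$.
As $T^P(U)$ lies within $\delta'$ of $M\times\{0\}$, all of $U$ is attracted exponentially.

\end{document}
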